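# Asymptotic optimality for $C_L$, cross-validation and generalized cross-validation in nearest-neighbor regression: the kissing number threshold

Claude

*Autonomous unpublished manuscript*

The choice of the number of neighbors is studied for equally weighted nearest-neighbor regression with normal errors and an arbitrary nonrandom design in $R^p$, where $p$ may grow with $n$. Let $\kappa$ be the smaller of $n$ and the kissing number of $R^p$. Mallows' $C_L$, with known variance, is asymptotically optimal whenever the minimal total risk is of larger order than $(\kappa/\log\kappa)^{1/2}\log n$. If that risk is only assumed to exceed a constant multiple of this quantity, there are designs on which every selection procedure fails for some bounded means. Provided the best estimate is consistent, generalized cross-validation attains the same threshold when $\kappa=o(n)$. When $\kappa$ is of order $n$, both it and cross-validation can fail on problems for which $C_L$ is optimal.

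*Key words and phrases.* Asymptotic optimality, hubs, kissing number, lower bound, nearest-neighbor estimates, nil-trace estimates.

## 1. Introduction

Suppose that
$$y_i=\mu_i+e_i,\qquad i=1,\dots,n,$$
is observed at distinct nonrandom points $x_1,\dots,x_n$ of $R^p$, where $p=p_n$. Throughout, the errors are independent $N(0,1)$. The design and the mean vector $\mu$ may change with $n$.

For each $i$, list the points $x_{i(1)}=x_i,x_{i(2)},\dots$ by increasing distance from $x_i$, breaking ties in any fixed way. Put $N_h(i)=\{i(1),\dots,i(h)\}$. The $h$-nearest-neighbor estimate $M_hy$ averages the observations in $N_h(i)$. Its loss is $L_n(h)=n^{-1}\|M_hy-\mu\|^2$, and its risk $R_n(h)=EL_n(h)$ satisfies
$$nR_n(h)=\|\mu-M_h\mu\|^2+n/h. \tag{1.1}$$
We call $r_n^*=\min_{1\le h\le n}nR_n(h)$ the minimal total risk.

Three selection procedures will be considered. Ties go to the smallest $h$.

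(i) $C_L$ [Mallows (1973)]: $\hat h_M$ minimizes $\|y-M_hy\|^2+2n/h$ over $1\le h\le n$.

(ii) Generalized cross-validation, GCV [Craven and Wahba (1979)]: $\hat h_G$ minimizes $(1-1/h)^{-2}\|y-M_hy\|^2$ over $2\le h\le n$.

(iii) Cross-validation: $\hat h_C$ minimizes $\sum_i\big(y_i-h^{-1}\sum_{j=2}^{h+1}y_{i(j)}\big)^2$ over $1\le h\le n-1$.

A procedure $\hat h$ is *asymptotically optimal* if
$$L_n(\hat h)\big/\min_{1\le h\le n}L_n(h)\to1\quad\text{in probability.}\tag{1.2}$$

Li (1987) proved (1.2) for all three procedures when $p$ is fixed and $r_n^*$ grows like a power of $n$. For (ii) and (iii) he also assumed that the best estimate is consistent. His argument shows that $L_n(h)/R_n(h)\to1$ uniformly in $h$, and it uses a bound on the largest singular value $\lambda(M_h)$, his condition (A.1).

That bound depends on the dimension through the kissing number $\tau_p$, the largest number of unit vectors in $R^p$ at mutual distances at least one. Put
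$$\kappa=\kappa_n=\min(\tau_p,n).$$
Then $\lambda(M_h)^2\le\kappa$, and this order can be attained. The cause is the presence of *hubs*, points that are neighbors of many others. Hubs are common in high-dimensional data [Radovanović, Nanopoulos and Ivanović (2010)].

Later results retain a bound of this kind. For normal errors, Arlot and Bach (2009, Theorem 2) give an oracle inequality for $C_L$ with a remainder of order $\max_h\lambda(M_h)^2n^{-1}\log n$. It leads to (1.2) when $r_n^*/(\kappa\log n)\to\infty$. The bounds of Bellec and Zhang (2021) and Cauchois, Ali and Duchi (2021) also involve singular values; the latter treat nearest neighbors under an assumption that excludes hubs. Azadkia (2019) bounds the excess delete-one risk of cross-validation by $O((n^{-1}\log n)^{1/2})$, with constants depending on $p$.

This paper determines how large $r_n^*$ has to be. An example indicates why the answer involves $\kappa^{1/2}$ rather than $\kappa$.

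EXAMPLE 1. A star: Place $k$ tight clusters of $b$ points, the *leaves*, on the unit sphere at mutual distances greater than one. Place a cluster of hubs at the center, and let $\mu=0$. For $h>b$, and until the hubs run out, every leaf point averages its own leaf and the same $h-b$ hubs. The leaves contribute $kb/h$ to the total risk. Their contribution to the total loss is about $kb(b+S_h^2)/h^2$, where $S_h$ is the sum of the errors at those hubs. Now $S_h$ is a random walk. If it returns near zero when $h$ is about $bk^{1/2}$, the leaves have bounded loss although their risk is about $k^{1/2}$.

Define
$$\Psi_n=(\kappa/\log\kappa)^{1/2}\log n,$$
and consider the conditions
$$r_n^*/\Psi_n\to\infty,\tag{C.1}$$
$$\min_hL_n(h)\to0\quad\text{in probability.}\tag{C.2}$$
The second is Li's (A.4). To interpret the first, recall that $2^{(0.2075+o(1))p}\le\tau_p\le2^{(0.401+o(1))p}$ [see Conway and Sloane (1999), Chapter 1]. Thus $\Psi_n$ is of order $(\tau_p/p)^{1/2}\log n$ while $\tau_p\le n$. It equals $(n\log n)^{1/2}$ for large $n$ once $p\ge5\log_2n$.

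Section 2 shows that (C.1) alone makes $C_L$ asymptotically optimal. Section 3 contains the main result: (C.1) cannot be weakened for any procedure, whatever the sequence $p_n$. Section 4 finds a second threshold, at $\kappa$ of order $n$, where GCV and cross-validation part from $C_L$. All proofs are in Section 5.

## 2. $C_L$

THEOREM 2.1. *Under* (C.1), $\hat h_M$ *is asymptotically optimal.*

No boundedness or smoothness of $\mu$ is assumed. For fixed $p$, this agrees with what follows from Arlot and Bach (2009). For growing $p$, it lowers the requirement $\kappa\log n$ by the factor $(\kappa\log\kappa)^{1/2}$. In particular, $r_n^*/(n\log n)^{1/2}\to\infty$ suffices in every dimension.

Example 1 shows that the loss need not be close to the risk. We therefore compare $C_L$ with the loss directly, which works once $n\min_hL_n(h)$ is of larger order than $\log n$. The question becomes how far the loss can fall below the risk. The following inequality answers it.

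THEOREM 2.2. *For every design in $R^p$ with $n\ge2$ points and every $h$,*
$$\log\det(I+M_h'M_h)\ \ge\ \frac{n}{10h}\Big(\frac{\log\kappa}{\kappa}\Big)^{1/2}.$$

REMARK 2.1. Since $\operatorname{tr}M_h'M_h=n/h$, the bound $\lambda(M_h)^2\le\kappa$ by itself gives only $(n/h)\kappa^{-1}\log(1+\kappa)$. The gain comes from a conflict between two requirements. To have little independent noise, most points must have few neighbors other than hubs. But the kissing number then limits how many such points one hub can serve.

## 3. A lower bound for all procedures

A *selection procedure* is any rule, possibly randomized, that chooses $h\in\{1,\dots,n\}$ from the design and $y$. It may use the error distribution.

THEOREM 3.1. *For every $C\ge1$ there is $c>0$ with the following property. For every sequence $p_n$ there are designs in $R^{p_n}$ such that, for every selection procedure $\hat h$, some sequence of mean vectors in $[-1,1]^n$ satisfies* (C.2), *has $r_n^*\ge C\Psi_n$ for all large $n$, and gives*
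$$\liminf_{n\to\infty}P\{L_n(\hat h)\ge(1+c)\min_hL_n(h)\}\ge c.$$

The design contains about $\log n/\log\kappa$ stars. Their hubs have means $\pm1$, in an order that steers the random walks of Example 1 through a fine net as $h$ increases. With probability bounded away from zero, some $h$ brings all the walks near zero at once. The total loss there is of order $\log n$, although the risk is at least $C\Psi_n$. The same $h$ also gives nearly correct estimates for about $(\log n)/100$ unknown means, and the data cannot reveal which $h$ does so.

REMARK 3.1. Normal errors and equal weights satisfy all of Li's conditions on moments and weights, so strengthening those conditions does not remove the obstruction. The result concerns worst-case designs, and its mean vectors vary with $n$. It makes no claim about a fixed regression function under random sampling.

## 4. Generalized cross-validation and cross-validation

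For $h\ge2$, let
$$\bar M_h=(hM_h-I)/(h-1).$$
This is the nil-trace matrix of Li (1985, 1987), and GCV is $C_L$ applied to the family $\{\bar M_h\}$. It is also the delete-one matrix with $h-1$ neighbors. Hence $\hat h_C=\hat h_G-1$; see also Kanagawa (2024).

THEOREM 4.1. *Assume* (C.1) *and* (C.2).

(a) *If $\kappa_n/n\to0$, then $\hat h_G$ is asymptotically optimal.*

(b) *If $\kappa_n\log n/n\to0$ and $\max_i|\mu_i|$ is bounded, then $\hat h_C$ is asymptotically optimal.*

The nil-trace estimate omits the term $e_i/h$, which contributes about $n/h^2$ to the total loss. This is negligible beside the variance $n/h$. It need not be negligible beside the loss.

THEOREM 4.2. *Suppose that $\kappa_n\ge\alpha n$ for some $\alpha>0$, and let $r_n=o(n)$. There are designs in $R^{p_n}$ and means in $[-1,1]^n$ that satisfy* (C.2) *and $r_n^*\ge r_n$ for large $n$, and for which neither $\hat h_G$ nor $\hat h_C$ is asymptotically optimal.*

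If $r_n/(n\log n)^{1/2}\to\infty$, then $C_L$ is asymptotically optimal on these same problems, by Theorem 2.1. Thus the three procedures can differ in dimension $\lceil5\log_2n\rceil$, even when $r_n^*\ge n^{0.99}$.

The theorems hold along subsequences. Passing to one on which $r_n\le C\Psi_n$ or $\kappa_n\ge\alpha n$ gives the following summary.

COROLLARY 4.1. *Fix $p_n$ and $r_n=o(n)$. Consider all sequences of problems, along any infinite set of sample sizes, that satisfy $|\mu_i|\le1$, $r_n^*\ge r_n$ and* (C.2).

(a) *Some procedure is asymptotically optimal for all of them if and only if $r_n/\Psi_n\to\infty$. In that case $C_L$ is such a procedure.*

(b) *GCV is such a procedure if and only if $r_n/\Psi_n\to\infty$ and $\kappa_n/n\to0$.*

REMARK 4.1. For cross-validation, a factor $\log n$ separates the conditions on $\kappa_n$ in Theorems 4.1(b) and 4.2. We have not closed this gap.

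## 5. Proofs

Write $\ell=\log n$ and $\beta=(\log\kappa/\kappa)^{1/2}$. Then $\Psi_n=\ell/\beta$, and $(\ell/n)^{1/2}\le\beta<1$ for $n\ge4$. Put
$$Q(h)=\|M_hy-\mu\|^2,\qquad \bar Q(h)=\|\bar M_hy-\mu\|^2.$$
"With high probability" means with probability tending to one.

For fixed $i$, the averages $(M_he)_i$ form a reverse martingale in $h$. By Doob's inequality,
$$E\max_{h\ge h_1}(M_he)_i^2\le\frac4{h_1},\qquad E\max_{h_1\le h\le h_2}\big((M_h-M_{h_2})e\big)_i^2\le\frac4{h_1}-\frac4{h_2}.\tag{5.1}$$
The first bound also holds for $\bar M_h$, with $h_1-1$ in the denominator.

We shall twice use the following fact. If $G$ has full column rank $n$ and $g$ is any vector, then
$$(2\pi)^{-n/2}\int\exp(-\tfrac12\|Gz+g\|^2)\,dz\le\det(G'G)^{-1/2}.\tag{5.2}$$

LEMMA 5.1. *Let the $n\times n$ matrix $M$ have a submatrix $B$ with $\operatorname{tr}B'B\ge F>0$ and $\lambda(B)^2\le\Lambda$. For every vector $a$ and all $t,x>0$,*
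$$\log\det(I+tM'M)\ge(F/\Lambda)\log(1+t\Lambda),\tag{5.3}$$
$$P\{\|a+Me\|^2\le x\}\le\exp(tx/2)\det(I+tM'M)^{-1/2},\tag{5.4}$$
$$P\{\|a+Me\|^2\le x\}\le(3x/F)^{F/(2\Lambda)}.\tag{5.5}$$

PROOF. Deleting rows or columns does not increase singular values. By concavity, $\log(1+ts)\ge(s/\Lambda)\log(1+t\Lambda)$ for $0\le s\le\Lambda$. This proves (5.3). For (5.4), apply Markov's inequality to $\exp(-t\|a+Me\|^2/2)$ and use (5.2). Taking $t=F/(\Lambda x)$ gives (5.5). □

The next lemma rests on a Gaussian change of variables, in the spirit of Ramer (1974).

LEMMA 5.2. *Let $\hat h$ be chosen by $C_L$ from at most $n$ stochastic matrices, with total losses $Q(h)$. For $0<t<1/4$, with probability at least $1-2/n$,*
$$(1-4t)Q(\hat h)\le(1+4t)\min_hQ(h)+8\ell/t.$$

PROOF. For one of the matrices, $M$, put $v=My-\mu$ and $W=\langle e,v\rangle-\operatorname{tr}M$. The $C_L$ criterion equals $\|e\|^2+\|v\|^2-2W$. For $|s|\le1/2$,
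$$-\tfrac12\|e\|^2+s\langle e,v\rangle-2s^2\|v\|^2=-\tfrac12\|e-sv\|^2-\tfrac32s^2\|v\|^2.$$
By (5.2), therefore,
$$E\exp\{s\langle e,v\rangle-2s^2\|v\|^2\}\le\det(G'G)^{-1/2},\qquad G=\binom{I-sM}{\sqrt3\,sM}.$$

Put $M$ in upper triangular form by a unitary change of basis. Its eigenvalues $z_i$ satisfy $|z_i|\le1$. In the Cauchy–Binet expansion, keep only the minors that take, for each $i$, the $i$th row of one of the two blocks. These minors are triangular, so
$$\det(G'G)\ge\prod_i\big(1-2s\operatorname{Re}z_i+4s^2|z_i|^2\big)\ge\exp(-2s\operatorname{tr}M).$$
The last step uses $\exp u\le1+u+u^2$ for $|u|\le1$. Hence $E\exp(sW-2s^2\|v\|^2)\le1$.

Take $s=\pm t$. With probability at least $1-2/n$, we have $|W|\le2t\|v\|^2+2\ell/t$ for all the matrices. Comparing values of the criterion finishes the proof. □

The next lemma is the kissing number argument of Miller, Teng, Thurston and Vavasis (1997), applied to a subset of the points. Compare the cone lemma of Stone (1977).

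LEMMA 5.3. *Suppose that $|N_h(i)\cap S|\le a$ for all $i\in S$. Then each $j$ belongs to at most $\kappa a$ of the sets $N_h(i)$, $i\in S$.*

PROOF. Let $U=\{i\in S:j\in N_h(i)\}$. The case $U\subset\{j\}$ is trivial. Otherwise choose $i_1\in U$ with $x_{i_1}$ farthest from $x_j$, delete $N_h(i_1)$ from $U$, and repeat until $U$ is empty. Each step deletes at most $a$ indices, and $j$ is absent after the first step.

For $s<t$ we have $i_t\notin N_h(i_s)$ and $j\in N_h(i_s)$. Hence
$$\|x_{i_t}-x_{i_s}\|\ge\|x_j-x_{i_s}\|\ge\|x_j-x_{i_t}\|.$$
The two chosen points therefore subtend an angle of at least $60^\circ$ at $x_j$. So there are at most $\kappa$ steps. □

For a nonnegative matrix, $\lambda^2$ is at most the product of the largest row sum and the largest column sum. Taking $S=\{1,\dots,n\}$ and $a=h$ gives $\lambda(M_h)^2\le\kappa$.

LEMMA 5.4. *For every $a>0$, the matrix $M_h$ has a submatrix $B$ satisfying one of the following:*

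(i) $\lambda(B)^2\le4$ *and* $\operatorname{tr}B'B\ge na/(4h^2)$;

(ii) $\lambda(B)^2\le\kappa a/h$ *and* $\operatorname{tr}B'B\ge n/(2h)$.

PROOF. Call an index *light* if its column sum is at most 4. The column sums total $n$, so at least $3n/4$ indices are light. Let $S$ consist of the light $i$ for which $N_h(i)$ contains at most $a$ light indices.

If $|S|\ge n/2$, take the rows in $S$. Lemma 5.3 gives (ii). Otherwise at least $n/4$ rows have more than $a$ nonzero entries in light columns. Taking the light columns gives (i). □

PROOF OF THEOREM 2.2. Use Lemma 5.4 with $a=h\beta$, and then (5.3) with $t=1$. In case (i) the lower bound is $n\beta(\log5)/(16h)\ge n\beta/(10h)$. In case (ii), since $1+\kappa\beta\ge\kappa^{1/2}$, it is
$$\frac n{2h}\,\frac{\log(1+\kappa\beta)}{\kappa\beta}\ge\frac{n\beta}{4h}.\qquad\square$$

PROOF OF THEOREM 2.1. By Lemma 5.2 it is enough to show that
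$$\min_hQ(h)/\ell\to\infty\quad\text{in probability.}\tag{5.6}$$
Put $\omega=r_n^*/\Psi_n$ and $h_1=n\omega^{1/2}/r_n^*$.

For $h\le h_1$ we have $n\beta/h\ge\omega^{1/2}\ell$. Theorem 2.2 and (5.4) give
$$P\{Q(h)\le n\beta/(20h)\}\le\exp\{-n\beta/(40h)\}\le n^{-\omega^{1/2}/40}.$$
Thus, with high probability, $Q(h)\ge\omega^{1/2}\ell/20$ for all these $h$.

For $h>h_1$, (1.1) gives $\|\mu-M_h\mu\|^2\ge(1-\omega^{-1/2})r_n^*$. By (5.1), $E\max_{h>h_1}\|M_he\|^2\le4\omega^{-1/2}r_n^*$. Thus, with high probability, $Q(h)\ge r_n^*/2\ge\omega\ell/2$ for all these $h$. □

The counterexamples need two more facts. The first is a standard slicing argument for spherical codes.

LEMMA 5.5. *There is an absolute constant $0<c_1\le1/2$ such that, for $p\ge2$, the space $R^{p-1}$ contains at least $c_1\tau_p$ unit vectors at mutual distances greater than one.*

PROOF. Take $\tau_p$ unit vectors $u_i$ in $R^p$ with $\langle u_i,u_j\rangle\le1/2$ for $i\ne j$. Put $t=1/(2\sqrt p)$. For a uniformly distributed unit vector $w$, the density of $\langle u_i,w\rangle$ is at least a constant times $\sqrt p$ on $[t,1.4t]$. Hence, for some $w$, at least $c_1\tau_p$ of these inner products lie in $[t,1.4t]$.

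Project the corresponding vectors onto $w^\perp$ and normalize them. Their inner products are at most $(1/2-t^2)/(1-1.96t^2)<1/2$. □

LEMMA 5.6. *Let a random walk with $N(1,1)$ steps start below $a$, and let $\nu$ be the first time that $X_\nu\ge a$. Then, for $\eta>0$,*
$$P\{X_\nu\le a+\eta\}\ge\pi(\eta):=P\{0\le N(1,1)\le\eta\}.$$

PROOF. Given $\nu$ and $X_{\nu-1}$, the overshoot is a normal variable with variance one and mean less than one, conditioned to be nonnegative. By the monotone likelihood ratio property, its probability of lying in $[0,\eta]$ decreases with the mean. □

PROOF OF THEOREM 3.1. Throughout, $n$ is large and implied constants depend only on $C$. Put
$$r=C\Psi_n,\qquad m=\lfloor n/(3r)\rfloor,\qquad q=\lfloor\ell/100\rfloor.$$
Then $m$ is of order $n\beta/\ell$, which is at least $(n/\ell)^{1/2}$. Also $m\ell\le n/3$ and $r/m=O(\ell)$.

*Step 1: Cells.* A *cell* in $R^{p-1}\times R$ has two *arms* and possibly some leaves. The arms consist of the points
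$$(0,s_tz_t),\quad t=1,\dots,4m,\qquad 2\varepsilon<z_1<\dots<z_{4m}<3\varepsilon.$$
Here $s_t=\pm1$, each sign occurs $2m$ times, and the sign determines the arm. The mean at the $t$th point is $s_t$.

A leaf is a very tight cluster with a constant mean. A cell may have one leaf near the origin. Alternatively it may be a *star*, with equal leaves near points $(v_l,0)$, where the $v_l$ come from Lemma 5.5. Take $\varepsilon$ small, and then take the leaves sufficiently tight. Then:

- an arm point lists its own arm first;
- a leaf point lists its own leaf first, and then the arm points in the order of $t$.

We use the following cells.

- There are $q$ *probes*. The $j$th has one leaf of $b_1=\lfloor m/2\rfloor$ points, with mean $\theta_j$.
- There is one *gate*, with one leaf of $b_0=\lfloor m/\ell^2\rfloor$ points and mean zero.
- There are $\lceil4r/m\rceil$ cells without leaves.
- If $\kappa\ge\kappa_0$, a large constant depending on $C$, there are $J=\lceil\ell/(100\log\kappa)\rceil$ stars. Each has $k$ leaves of $b$ points, with mean zero. If $\kappa<\kappa_0$, there are no stars, and all references to stars below are to be omitted.

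The remaining points form the *filler*, a tight cluster of mean zero, which we also count as a cell.

To define $b$ and $k$, reserve $2m$ points for the filler and count all arms and the leaves of the probes and the gate. This uses at most $n/2$ points. Let $n_1$ be the number left, and set
$$k_0=\lfloor c_1\kappa\rfloor,\qquad b=\lceil n/(Jk_0)\rceil,\qquad k=\lfloor n_1/(Jb)\rfloor\le k_0.$$
We have $c_1\ell/(200\beta^2)\le Jk_0\le n$, so $b=O(n\beta^2/\ell)$ and $b/m=O(\beta)$. For large $\kappa_0$, therefore,
$$b\le m/2,\qquad k\ge1,\qquad Jkb\le n,\qquad nb/m^2=O(\ell).\tag{5.7}$$
The filler has at most $2m+Jb$ points. If there are no stars, then $n=O(m\ell)$. In both cases the arms and the filler together have $O(m\ell)$ points.

Translate the $g$th cell by $10\cdot3^g$ along the first axis. Each cell has radius at most 2, and for fixed $g$ the integers $|3^g-3^{g'}|$ are distinct. Hence every point lists whole cells one after another, beginning with its own.

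*Step 2: The signs.* For a cell with leaves of size $b'$, put $u(h)=s_1+\dots+s_{h-b'}$. Let $\phi$ be any 1-Lipschitz function on $[b',3m]$ with $\phi(b')=0$ and $|\phi|\le m-1$. We can choose the signs so that $u(h)$ is the integer in $(\phi(h)-1,\phi(h)+1]$ with the parity of $h-b'$.

Indeed, successive values of this integer differ by $\pm1$, and neither sign is used more than $2m$ times. Note also that $u$ increases by one whenever $\phi$ does. It remains to specify $\phi$ for each cell with leaves.

Put $\rho=m(q/n)^{1/2}/4$. This is of order $\beta(n/\ell)^{1/2}$, so it is bounded away from zero. Choose two nets:

- $\mathcal N_1$ is a $\frac14(qm)^{1/2}$-net of the ball of radius $2(qm)^{1/2}$ in $R^q$.
- $\mathcal N_2$ is a $\frac12\rho(J-1)^{1/2}$-net of the ball of radius $2((J-1)m)^{1/2}$ in $R^{J-1}$. It is a single point if there are fewer than two stars.

Since $m^{1/2}/\rho=O(\beta^{-1/2})=O(\kappa^{1/4})$, the usual volume bound gives, for large $\kappa_0$,
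$$|\mathcal N_1|\le17^q\le n^{0.03},\qquad|\mathcal N_2|\le(1+8m^{1/2}/\rho)^{J-1}\le\kappa^{J-1}\le n^{0.01}.$$
Let $w=\lceil m^{1/2}\ell\rceil$, which bounds all coordinates of the net points. Put
$$T=4w|\mathcal N_1||\mathcal N_2|\le mn^{-1/5},\qquad I_0=[m,m+T],\qquad I_1=[m-2m/\ell,\,m+2m/\ell].$$

Divide $I_0$ into blocks of length $4w$, one for each element of $\mathcal N_1\times\mathcal N_2$. For probes and stars, $\phi$ is zero up to $m$ and constant after $m+T$. Within a block it behaves as follows.

- In the first half, the functions $\phi$ of the probes and of stars $2,\dots,J$ move linearly to the coordinates of the assigned net points. That of star 1 moves to $-w$.
- In the second half, the function of star 1 rises from $-w$ to $w$ with slope one. The others stay constant.

For the gate, take
$$\phi(h)=\min\{h-b_0,\ \operatorname{dist}(h,I_0),\ m-1\}.$$

The design is now fixed. Give the $b_1^{1/2}\theta_j$ independent $N(0,1)$ prior distributions. Until the end of the proof, probabilities refer to the joint law of $\theta$ and the errors. With high probability,
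$$\max_j|\theta_j|\le m^{-1/4}.\tag{5.8}$$

*Step 3: The risk.* Assume (5.8). For $h\le3m$, (1.1) gives $nR_n(h)\ge r$.

For $h>3m$, a neighborhood contains at most one incomplete cell, and the arm means of a complete cell sum to zero. Hence $|(M_h\mu)_i|\le2/3+m^{-1/4}\le3/4$. So every arm point has bias at least $1/4$ in absolute value. There are at least $16r$ arm points, and thus $r_n^*\ge r$.

At $h=m$, all biases are at most $1/m+m^{-1/4}$ in absolute value. Therefore $R_n(m)\to0$, which implies (C.2).

*Step 4: Values of $h$ outside $I_1$.* We claim that, with high probability,
$$Q(h)\ge\ell^2/6\quad\text{for all }h\notin I_1.\tag{5.9}$$

For $h<2b_0$, the block of $M_h$ belonging to one arm is a nearest-neighbor matrix on a line. Since $\tau_1=2$, we may apply (5.5) with $\Lambda=2$ and $F=\ell^2\le2m/h$. The total failure probability is at most $n2^{-\ell^2/4}$.

For $2b_0\le h\le3m$ with $h\notin I_1$, the bias on the leaf of the gate is $u(h)/h\ge1/(4\ell)$. The noise there is uniformly $O_p(b_0^{-1/2})=o_p(1/\ell)$, by (5.1). So $Q(h)\ge b_0/(25\ell^2)$, which exceeds $\ell^2$.

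For $h>3m$, the bias vector on one arm has norm at least $(2m)^{1/2}/4$. By (5.1), the noise vector on that arm has norm $O_p(1)$, uniformly in $h$. This proves (5.9).

*Step 5: The loss on $I_1$.* For $h\in I_1$, write $Q=Q_1+\dots+Q_5$ as follows.

Let $Q_1$ be the loss on the arms and the filler. These $O(m\ell)$ estimates are unbiased, so $EQ_1(m)=O(\ell)$. By the second part of (5.1), $Q_1(h)^{1/2}$ varies by $O_p(1)$ over $I_1$.

Let $E_{jl}$ be the sum of the errors in leaf $l$ of star $j$, and let $\bar E_j$ be their average over $l$. Let $W_j(h)$ be $\bar E_j$ plus the sum of the first $h-b$ arm errors of that star. Put $X_j=u_j+W_j$. The loss on the leaves of the stars is $Q_2+Q_3$, where
$$Q_2(h)=\frac b{h^2}\sum_{j,l}(E_{jl}-\bar E_j)^2,\qquad Q_3(h)=\frac{kb}{h^2}\sum_jX_j(h)^2.$$
By (5.7), $EQ_2(m)\le nb/m^2=O(\ell)$.

For probe $j$, let $Z_j(h)$ be the sum of the $h$ errors used by its leaf, minus $(h-b_1)\theta_j$. With $u_j$ now denoting the path of that probe, the loss on the leaves of the probes is
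$$Q_4(h)=\frac{b_1}{h^2}\sum_j\big(u_j(h)+Z_j(h)\big)^2.$$

Finally, $Q_5$ is the loss on the leaf of the gate. On $I_0$ the gate has $|u|\le1$, so $\max_{I_0}Q_5=O_p(1)$.

Put $Q_0=Q_1(m)+Q_2(m)$. We have shown that $EQ_0=O(\ell)$ and that, uniformly on $I_1$,
$$Q(h)=Q_0+Q_3(h)+Q_4(h)+Q_5(h)+o_p(\ell).\tag{5.10}$$

*Step 6: A good value of $h$.* We show that, with probability at least some $c_2>0$ depending only on $C$, there is $h^*\in I_0$ with
$$Q_3(h^*)+Q_4(h^*)\le q/8.\tag{5.11}$$

On $I_0$, the increments $Z_j(h)-Z_j(m)$ and $W_j(h)-W_j(m)$ are centered normal with variance at most $2T$. With high probability they are all at most $\ell T^{1/2}$ in absolute value. This bound is $o(m^{1/2})$. If $J\ge2$, it is also $o(\rho)$, because then $\kappa<n^{0.01}$, $\rho\ge n^{0.49}$ and $\ell T^{1/2}\le n^{0.28}$.

The $Z_j(m)$ are independent centered normal variables with variance at most $2m$. So $\|Z(m)\|^2\le4qm$ with high probability. The $W_j(m)$ have variance at most $m$. So $\sum_{j\ge2}W_j(m)^2\le4(J-1)m$ with probability at least $3/4$.

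On these events, choose the block whose net points are nearest to $-Z(m)$ and to $-(W_j(m))_{j\ge2}$. Throughout its second half,
$$\sum_{j\le q}(u_j+Z_j)^2\le qm/8,\qquad\sum_{j=2}^JX_j^2\le(J-1)\rho^2.$$
The first inequality gives $Q_4\le q/16$.

The choice of block, and the events for the probes and for stars $2,\dots,J$, are independent of the errors in star 1. During the second half of any given block, $X_1$ is a random walk with $N(1,1)$ steps. With high probability, uniformly over blocks, it starts below $-1$ and ends above $0$. Put $\rho_0=\min(\rho,1)$. By Lemma 5.6, it visits $[-\rho_0,\rho_0]$ with probability at least $\pi(2\rho_0)-o(1)$. At such a visit,
$$Q_3\le Jkb\rho^2/m^2\le n\rho^2/m^2=q/16.$$
This proves (5.11).

*Step 7: No procedure finds it.* Given $y$ and any external randomization, the $b_1^{1/2}\theta_j$ are independent normal variables with variance $1/2$. Whatever estimates are used, twice the loss on the leaves of the probes is therefore conditionally at least a noncentral $\chi_q^2$ variable. Hence, with high probability, that loss is at least $q/4$.

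Choose $K$ so that $P\{Q_0>K\ell\}\le c_2/2$. Combine (5.8)–(5.11). With probability at least $c_2/2-o(1)$, (5.8) holds together with
$$Q(h^*)\le(K+1)\ell,\qquad Q(\hat h)\ge Q(h^*)+q/9.$$
Some fixed $\theta$ satisfying (5.8) must give these two inequalities at least the same conditional probability. By Step 3, the corresponding mean vector has all the required properties. □

PROOF OF THEOREM 4.1. Put $g(h)=1$ for (a) and $g(h)=\log h$ for (b). In each case $\kappa g(n)=o(n)$. We first show that for every $K\ge4$ there is $h_K$ such that, with high probability,
$$Q(h)\ge x_h:=Kng(h)/h^2\quad\text{for all }h\ge h_K.\tag{5.12}$$

Values of $h$ with $x_h\le K\ell$ are covered by (5.6). For the others, use Lemma 5.4 with $a=24Kg(h)$, followed by (5.5). In case (i),
$$P\{Q(h)\le x_h\}\le2^{-3x_h/4}\le n^{-2}.$$
In case (ii), for $h$ beyond some $h_K\ge2$,
$$P\{Q(h)\le x_h\}\le\big(6Kg(h)/h\big)^{n/(4\kappa a)}\le h^{-D_n/2},\qquad D_n=\frac n{96K\kappa g(n)}\to\infty.$$
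Summing over $h$ proves (5.12).

Next fix $h$. We have $\lambda(M_h)^2\le\kappa$ and, for $h\ge2$, $\lambda(\bar M_h)^2\le9\kappa$. The squared entries of each matrix sum to at least $n/h$. Since $\kappa=o(n)$, (5.5) shows that with high probability
$$Q(h)\ge n/(6h),\qquad\bar Q(h)\ge n/(6h).\tag{5.13}$$
By (C.2), the minimizer $h_*$ of $Q$ therefore tends to infinity in probability.

The identity
$$M_hy-\mu=(1-1/h)(\bar M_hy-\mu)+e/h$$
and (5.12) show that $\bar Q(h)/Q(h)\to1$ along any random sequence $h$ tending to infinity in probability. The matrices $\bar M_h$ are stochastic, so Lemma 5.2 and (5.6) give
$$\bar Q(\hat h_G)\le(1+o_p(1))Q(h_*)=o_p(n).$$
By (5.13), $\hat h_G$ also tends to infinity in probability. Hence $Q(\hat h_G)/\bar Q(\hat h_G)\to1$, which proves (a).

For (b), let $d_h$ have coordinates $y_{i(h)}-\mu_i$. Then
$$(h-1)(M_{h-1}y-\mu)=h(M_hy-\mu)-d_h.$$
Jensen's inequality gives $E\exp\{(4n)^{-1}\sum_ie_{i(h)}^2\}\le\sqrt2$. Consequently
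$$P\Big\{\sum_ie_{i(h)}^2>8n\log h\Big\}\le\sqrt2\,h^{-2}.$$
These probabilities are summable, and $\mu$ is bounded. At $h=\hat h_G$, therefore, $\|d_h\|^2=O_p(n\log h)$. By (5.12), this is $o_p(h^2Q(h))$. Thus $Q(\hat h_G-1)/Q(\hat h_G)\to1$. □

PROOF OF THEOREM 4.2. Let $m$ be even and tend to infinity so slowly that $m\le n^{1/10}$ and $nm^{-3/2}\ge5r_n$. Fix $b=\lceil2/(c_1\alpha)\rceil\ge2$, and put
$$k=\lfloor n(1-m^{-3/2})/b\rfloor,\qquad N=n-kb\sim nm^{-3/2}.$$
Use $k$ leaves of $b$ points and mean zero, near points $(v_l,0)$ from Lemma 5.5. Add $N$ hubs $(0,z_t)$, where the $z_t$ increase in equal steps from $2\varepsilon$ to $3\varepsilon$. Hub $t$ has mean $-1$ if $m/2<t\le3m/2$, and mean $+1$ otherwise.

A hub lists all the hubs first. A leaf point lists its own leaf, then the hubs in order, and then the other leaves.

*Large $h$.* The following bounds hold for both $M_h$ and $\bar M_h$. For $4m\le h\le2N+b$, every leaf point has bias at least $1/3$. For $h>2N+b$, each of the $N-m$ hubs with mean one has bias at least $1/2$ in absolute value. Together with (1.1) for $h<4m$, this gives $r_n^*\ge N/5\ge r_n$. Also $R_n(m)\to0$, so (C.2) holds.

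By (5.1), the squared norm of the noise is uniformly $O_p(n/m)$ in the first range and $O_p(n/N)=o_p(N)$ in the second. So, with high probability,
$$\bar Q(h)\ge N/6\quad\text{for all }h\ge4m.\tag{5.14}$$

*Moderate $h$.* Let $X_t$ be the sum of the observations at the first $t$ hubs. By the law of large numbers, uniformly for $b\le h\le4m$, the leaves contribute
$$(1+o_p(1))\frac{n(b+X_{h-b}^2)}{h^2}\ \text{ to }Q(h),\qquad(1+o_p(1))\frac{n(b-1+X_{h-b}^2)}{(h-1)^2}\ \text{ to }\bar Q(h).\tag{5.15}$$
For $h<b$, their contribution to $Q(h)$ is of order $n$. For $m/2\le h\le3m$, only the first $5m$ hubs can be biased. The hubs then contribute $O_p(m+N/m)=o_p(n/m^2)$ to either loss.

The mean of $X_t$ is $m-t$ for $m/2\le t\le3m/2$, and $t-2m$ afterward. By Kolmogorov's inequality, with high probability,
$$\max_{t\le4m}|X_t-EX_t|\le m^{2/3}.\tag{5.16}$$
Consider the event $\mathcal E$ that
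$$\min_{m/2\le t\le3m/2}|X_t|\le\tfrac13,\qquad3b-2\le\min_{3m/2\le t\le4m}X_t^2\le3b-1.$$
Its probability is bounded away from zero. For the first condition, apply Lemma 5.6 to $-X$ and use (5.16).

For the second, use the Markov property at $t=3m/2$, when $X$ is far below zero. By Lemma 5.6, its first passage above $-(3b-1)^{1/2}$ lands below $-(3b-2)^{1/2}$ with probability bounded away from zero. With positive probability depending only on $b$, the next step takes it above $(3b)^{1/2}+1$ and it never again falls below $(3b)^{1/2}$. On (5.16), the first passage occurs before time $4m$.

Now work on $\mathcal E$, and measure losses in units of $n/m^2$. Put $\delta=m^{-1/4}$. By (5.16), the two minima are attained at $t\sim m$ and $t\sim2m$. So (5.15) gives
$$\min_h\bar Q(h)\le b-\tfrac89+o_p(1),\qquad\min_hQ(h)\le b-\tfrac14+o_p(1).$$
If $|h-2m|\le\delta m$, then $\bar Q(h)\ge b-\frac34-o_p(1)$. For all other $h\ge(1+\delta)m$, (5.14)–(5.16) show that $\bar Q(h)$ tends to infinity uniformly.

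Since $\ell=o(n/m^2)$, Lemma 5.2 with a small fixed $t$ forces $\hat h_G<(1+\delta)m$, except on an event of vanishing probability. The same bound holds for $\hat h_C=\hat h_G-1$. But $Q(h)\ge b-o_p(1)$ uniformly for $h<(1+\delta)m$.

Thus, for both procedures, the ratio in (1.2) exceeds $1+1/(4b)$ with probability bounded away from zero. □

## References

ARLOT, S. and BACH, F. (2009). Data-driven calibration of linear estimators with minimal penalties. arXiv:0909.1884.

AZADKIA, M. (2019). Optimal choice of $k$ for $k$-nearest neighbor regression. arXiv:1909.05495.

BELLEC, P. C. and ZHANG, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.* **49** 1864–1903.

CAUCHOIS, M., ALI, A. and DUCHI, J. (2021). A comment and erratum on "Excess optimism: How biased is the apparent error of an estimator tuned by SURE?" arXiv:2112.14353.

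CONWAY, J. H. and SLOANE, N. J. A. (1999). *Sphere Packings, Lattices and Groups*, 3rd ed. Springer, New York.

CRAVEN, P. and WAHBA, G. (1979). Smoothing noisy data with spline functions. *Numer. Math.* **31** 377–403.

KANAGAWA, M. (2024). Fast computation of leave-one-out cross-validation for $k$-NN regression. arXiv:2405.04919.

LI, K.-C. (1985). From Stein's unbiased risk estimates to the method of generalized cross-validation. *Ann. Statist.* **13** 1352–1377.

LI, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: Discrete index set. *Ann. Statist.* **15** 958–975.

MALLOWS, C. L. (1973). Some comments on $C_p$. *Technometrics* **15** 661–675.

MILLER, G. L., TENG, S.-H., THURSTON, W. and VAVASIS, S. A. (1997). Separators for sphere-packings and nearest neighbor graphs. *J. ACM* **44** 1–29.

RADOVANOVIĆ, M., NANOPOULOS, A. and IVANOVIĆ, M. (2010). Hubs in space: Popular nearest neighbors in high-dimensional data. *J. Mach. Learn. Res.* **11** 2487–2531.

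RAMER, R. (1974). On nonlinear transformations of Gaussian measures. *J. Funct. Anal.* **15** 166–187.

STONE, C. (1977). Consistent nonparametric regression (with discussion). *Ann. Statist.* **5** 595–645.
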